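# When Do Small Variable Subsets Certify a Single Factor?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The closeness-to-rank-one (CRO) of a set of variables is the share of their variance that one factor explains. A set with high CRO is known to contain subsets of every size that are at least as good. We study the converse: if every $k$ normalized variables have CRO at least $\tau$, how low can the CRO of the whole set be?

We determine the worst-case loss for all $k$ and $\tau$, up to absolute constants. It is $(1-\tau)\sqrt{\min\{k\tau,1/\tau\}}/k$, regardless of the size of the data. Consequently, $\Theta(\min\{r/\varepsilon^2,\ r^{3/2}/\varepsilon\})$ columns are necessary and sufficient to retain a $1-\varepsilon$ fraction of a stable rank $r$. At high accuracy this improves on the $O(r/\varepsilon^2)$ given by spectral sparsification. For pairs of variables we find the exact answer for every $\tau\ge 2/3$. It is discontinuous, with jumps caused by the icosahedron and by the 28 equiangular lines in $\mathbb R^7$.

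**CCS CONCEPTS:** Information systems → Data mining.

**KEYWORDS:** variable selection, stable rank, discrepancy, equiangular lines

## 1 INTRODUCTION

Analysts often judge a large group of variables by looking at a few of them at a time. The most familiar case is the correlation table: when all its entries are large in absolute value, the variables are taken to measure the same thing.

Ordozgoiti, Pai and Kołczyńska [18] formalize "measuring the same thing" as having high CRO, and give algorithms to find such groups. Their Lemma 1 shows that some column of any matrix can be deleted without lowering the CRO. Thus a good group always has good small subsets. The analyst, however, relies on the opposite implication.

**Our approach.** We assume that all subsets of $k$ normalized variables reach a threshold $\tau$, and ask for the best guarantee $h_k(\tau)$ on the CRO of the whole group. Two examples show what is at stake.

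**Example 1.** The six variables in Figure 1 have all correlations equal to $\pm1/\sqrt5\approx\pm0.447$. No factor explains more than a third of their variance. Yet we will show that if all correlations are at least $0.45$ in absolute value, then one factor explains at least 45% of the variance, whatever the signs and the number of variables.

$$
I+\frac1{\sqrt5}\begin{pmatrix}
0&1&1&1&1&1\\ 1&0&1&-1&-1&1\\ 1&1&0&1&-1&-1\\ 1&-1&1&0&1&-1\\ 1&-1&-1&1&0&1\\ 1&1&-1&-1&1&0
\end{pmatrix}
$$

*Figure 1: The correlation matrix of the six diagonals of the icosahedron. Its eigenvalues are 2, 2, 2, 0, 0, 0.*

**Example 2.** A long questionnaire falls short of a target CRO. Its designer would like to see a few questions that already fall short, so as to understand the failure. Whenever the CRO is below $h_k(\tau)$, there is such a *witness* made of $k$ questions.

**Contribution.** Our results are as follows.

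- We determine $\tau-h_k(\tau)$ up to absolute constants for all $k\ge2$ and $1/k\le\tau\le1$ (Theorem 3). For fixed $\tau$ it decays as $1/k$, whereas sparsification gives $1/\sqrt k$.
- We compute $h_2(\tau)$ exactly for all $\tau\ge2/3$ and for $\tau=3/5$ (Theorem 5).
- Suppose the tests may repeat a variable and $\tau>(k+1)/(2k)$. Then the exact guarantee is $(k\tau-1)/(k-1)$, and one factor explains this share of *each* variable (Theorem 6).

## 2 BACKGROUND AND RELATED WORK

CRO was used for clustering by Kim and Choi [12] and for subset mining in [18]. Its reciprocal is the stable rank. Selecting $k$ columns of maximum stable rank is NP-hard [11]. Our question is of the same kind as the dimension-free Helly theorems [1], but to our knowledge it has not been posed for CRO.

The closest bounds come from sparsification. Building on Batson, Spielman and Srivastava [6], Cohen, Nelson and Woodruff [7] approximate a matrix of stable rank $r$ with $O(r/\varepsilon^2)$ reweighted columns. Friedland and Youssef [10] control the weights using the theorem of Marcus, Spielman and Srivastava [16]. In our setting these methods give a loss of $O(\sqrt{\tau/k})$. Lower bounds with the same dependence on $\varepsilon$ are known in experimental design, when the dimension is large in terms of $\varepsilon$ [17].

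Sparsifiers approximate all of $AA^T$, which is more than we need, and this limits them. If all correlations equal $1/2$ and the number of columns is large, every $k$-subset misses the normalized matrix $AA^T$ by order $1/\sqrt k$ in spectral norm. We therefore control the top eigenvalue alone.

Our tools are Banaszczyk's theorem [3] and the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [15]. Dadush, Jiang and Reis [8] apply the former to matrix discrepancy and prove matching two-sided lower bounds. Their bounds depend on the dimension or on the number of matrices. We need an upper bound that depends on neither, and a lower bound that is one-sided.

For pairs, the largest eigenvalue of a correlation matrix has been bounded through the first two moments of its entries [19]. When the entries have magnitude at least $\alpha$ and unknown signs, the elementary bound of this kind is a CRO of $\alpha^2$. To obtain exact values we use a classification due to Frankl and Füredi [9], which Basso [5] has applied to projection constants. For small $\alpha$ we adapt a fourth-moment argument familiar from that area [13].

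## 3 PROBLEM STATEMENT

### 3.1 Notation

Throughout, $A$ is a real matrix with unit columns $a_1,\dots,a_n$. We write $G=A^TA$ and $\Sigma=AA^T/n$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A *$k$-tuple* is a list of $k$ column indices, with repetitions allowed. For a subset or tuple $S$, the matrix $A_S$ has the listed columns. We do not optimize absolute constants.

### 3.2 Preliminaries

The CRO of $A$ is $\rho(A)=\|A\|^2/\|A\|_F^2=\|\Sigma\|$. Since the columns are normalized, this is the No-CRO of [18]. It does not change when columns are negated. A pair of columns has CRO $(1+|G_{ij}|)/2$.

All our extremal examples use the following construction, which we call *padding*.

**Lemma 1.** *Let $x_1,\dots,x_N$ have norm at most 1, and let $p$ be a probability vector. Let $X$ have $n$ columns, of which $p_in+O(1)$ equal $x_i$. Obtain $A$ by placing below $X$ the nonnegative diagonal matrix that makes all columns unit. Then distinct columns have the same inner product in $A$ as in $X$, and $\|A_S\|\ge\|X_S\|$ for every tuple $S$. Moreover, $\rho(A)\to\|\sum_ip_ix_ix_i^T\|$ as $n\to\infty$.*

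*Proof.* The first two claims are immediate. The last follows from $\|X\|^2\le\|A\|^2\le\|X\|^2+1$. □

### 3.3 Formulations

Fix $k\ge2$ and $1/k\le\tau\le1$. Smaller thresholds impose no condition.

**Problem 1.** *Find $h_k(\tau)$, the infimum of $\rho(A)$ over matrices with at least $k$ columns in which every $k$-subset has CRO at least $\tau$.*

**Problem 2.** *Find $h_k^*(\tau)$, the same infimum when every $k$-tuple must have CRO at least $\tau$.*

Clearly $h_k\le h_k^*$ and $h_2=h_2^*$. Equally correlated variables give a first bound.

**Proposition 1.** $\displaystyle h_k^*(\tau)\le\frac{k\tau-1}{k-1}=\tau-\frac{1-\tau}{k-1}.$

*Proof.* Pad a single vector of squared norm $\beta=(k\tau-1)/(k-1)$. The Gram matrix of any $k$-tuple has unit diagonal and all other entries at least $\beta$. Its norm is therefore at least $1+(k-1)\beta=k\tau$, while $\rho(A)\to\beta$. □

## 4 THE LOSS FOR EVERY SUBSET SIZE

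We first show how to find a witness, and then build matrices for which this method is optimal.

### 4.1 Finding a small witness.

We rely on two known results.

**Theorem 1.** *(Marcus–Spielman–Srivastava) [16] Let $v_i$ be finitely many independent, finitely supported random vectors with $\sum_i\mathbb E\,v_iv_i^T=\mu I$ and $\mathbb E\|v_i\|^2\le\delta$. With positive probability, $\|\sum_iv_iv_i^T\|\le(\sqrt\mu+\sqrt\delta)^2$.*

**Theorem 2.** *(Banaszczyk) [3] Let $K$ be a convex body of standard Gaussian measure at least $1/2$, and let $v_1,\dots,v_\ell$ have Euclidean norm at most 1. There are signs $\epsilon_i$ with $\sum_i\epsilon_iv_i\in5K$.*

We also use that a $q\times q$ matrix $\Gamma$ of independent standard Gaussians has $\mathbb E\|\Gamma\|\le2\sqrt q$ [20, Theorem 7.3.1].

The basic step moves weight within pairs of columns. Its part (b) rests on the observation that only the error inside the leading eigenspace affects the top eigenvalue to first order. The remaining error enters squared, so a fourth-moment estimate suffices for it.

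**Lemma 2.** *Let $x_1,y_1,\dots,x_\ell,y_\ell$ be unit vectors with $\sum_i(x_ix_i^T+y_iy_i^T)\preceq M$, where $\|M\|\le\mu$ and $\operatorname{tr}M\le\mu r$. Put $D_i=x_ix_i^T-y_iy_i^T$ and $E=\sum_i\epsilon_iD_i$. Each of the following holds for some choice of signs $\epsilon_i$:*

*(a) $\|M+E\|\le(\sqrt\mu+\sqrt2)^2$;*

*(b) $\|M+E\|\le\mu+C_0\sqrt r$, where $C_0=1566$.*

*Proof.* Note that $M+E\succeq0$ for all signs.

(a) Let $v_i$ be $\sqrt2x_i$ or $\sqrt2y_i$ with equal probability. Add deterministic vectors of norm at most 1 whose outer products sum to $\mu I-\sum_i(x_ix_i^T+y_iy_i^T)$. The sum of all outer products is $\mu I+E\succeq M+E$. Apply Theorem 1 with $\delta=2$.

(b) Let $P$ project onto the eigenvectors of $M$ with eigenvalue above $\mu/2$. Its rank $q$ is at most $2r$. We view $PD_iP$ as a $q\times q$ matrix and set
$$v_i=(e_i,\ PD_iP)\in\mathbb R^\ell\oplus\mathbb R^{q\times q}.$$
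These vectors have Euclidean norm at most $\sqrt3$. Consider the symmetric convex set
$$K=\Big\{(g,\Gamma):\ \Big\|\sum_ig_iD_i\Big\|\le3\mu^{1/2}r^{1/4},\quad\|\Gamma\|\le12\sqrt r\Big\}.$$

Since $D_i^2\preceq2(x_ix_i^T+y_iy_i^T)$, the matrix $V=\sum_iD_i^2$ satisfies $V\preceq2M$. By Cauchy–Schwarz, $\operatorname{tr}(D_iD_jD_iD_j)\le\operatorname{tr}(D_i^2D_j^2)$. Hence, for standard Gaussian $g$,
$$\mathbb E\operatorname{tr}\Big(\sum_ig_iD_i\Big)^4=\sum_{i,j}\big(2\operatorname{tr}(D_i^2D_j^2)+\operatorname{tr}(D_iD_jD_iD_j)\big)\le3\operatorname{tr}V^2\le12\mu^2r.$$
By Markov's inequality, the two constraints of $K$ fail with probability at most $12/81$ and $1/4$. So $K$, intersected with a large ball, has Gaussian measure above $1/2$. As $5\sqrt3<9$, Theorem 2 gives signs with
$$\|E\|\le27\mu^{1/2}r^{1/4},\qquad\|PEP\|\le108\sqrt r.$$

Let $v$ be a unit vector and $s=\|v-Pv\|$. Then $v^TMv\le\mu-\mu s^2/2$, and
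$$v^TEv=v^TPEPv+(v-Pv)^TE(v+Pv)\le\|PEP\|+2s\|E\|.$$
Adding these and maximizing over $s$, we obtain
$$\|M+E\|\le\mu+\|PEP\|+2\|E\|^2/\mu\le\mu+1566\sqrt r.\qquad□$$

Repeating this step turns fractional weights into a subset.

**Proposition 2.** *Let $z\in[0,1]^n$ have sum $k$, and suppose $M(z)=\sum_iz_ia_ia_i^T$ has norm at most $\mu$. Some $k$-subset $S$ satisfies*
$$\|A_S\|^2\le\min\big\{(\sqrt\mu+4)^2,\ \ \mu+C_0\sqrt{k/\mu}\big\}.$$

*Proof.* It suffices to prove each bound separately. Dyadic points are dense among the admissible $z$, and there are finitely many subsets. We may thus assume that $2^Jz$ is integral for some $J$.

Put $r=k/\mu$ and $\mu_J=\mu$. Suppose that $j\ge1$, that $2^jz$ is integral, and that $\|M(z)\|\le\mu_j$ with $\mu_j\ge\mu$. The number of odd entries of $2^jz$ is even, so we can pair up the corresponding columns. Apply Lemma 2 to these pairs, with matrix $2^jM(z)$ and parameters $2^j\mu_j$ and $r$.

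In each pair, raise one weight by $2^{-j}$ and lower the other, as the sign dictates. The new $z$ lies in $[0,1]^n$, has sum $k$, and $2^{j-1}z$ is integral. According to the part of the lemma used, we can take
$$\sqrt{\mu_{j-1}}=\sqrt{\mu_j}+2^{(1-j)/2}\qquad\text{or}\qquad\mu_{j-1}=\mu_j+2^{-j}C_0\sqrt r.$$
At $j=0$, the vector $z$ indicates a $k$-subset. The bounds follow from $\sum_{j\ge1}2^{(1-j)/2}<4$ and $\sum_{j\ge1}2^{-j}=1$. □

The second bound is algorithmic, at the price of a larger constant. It is enough to keep $O(\log n)$ bits of $z$, and the Gram–Schmidt walk [4] finds the signs in randomized polynomial time.

### 4.2 Matrices with no small witness.

For the converse we need weights that cannot be rounded well. We measure the error in nuclear norm, because a traceless matrix of large nuclear norm must have a large positive part.

**Lemma 3.** *For every $q\ge1$ there is $W\in\{1/4,3/4\}^{q\times q}$ such that $\|N-W\|_*\ge q^{3/2}/16$ for all integer matrices $N$.*

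*Proof.* Suppose not. Then for every sign matrix $B$ there is a matrix $Z_B$, congruent entrywise to $B/4$ modulo 1, with $\|Z_B\|_*<q^{3/2}/16$. Wherever $B$ and $B'$ differ, $Z_B$ and $Z_{B'}$ differ by at least $1/2$. Thus $\|B-B'\|_F\le4\|Z_B-Z_{B'}\|_F$.

By the Sudakov–Fernique inequality [20, Theorem 7.2.11], of two centered Gaussian processes, the one with larger increments has the larger expected maximum. For a Gaussian matrix $\Gamma$ this gives
$$\sqrt{2/\pi}\,q^2=\mathbb E\max_B\langle\Gamma,B\rangle\le4\,\mathbb E\max_B\langle\Gamma,Z_B\rangle\le4\cdot\frac{q^{3/2}}{16}\cdot2\sqrt q=\frac{q^2}2,$$
which is false. □

**Proposition 3.** *If $d=\min\{k\tau,1/\tau\}\ge4$, then $\tau-h_k^*(\tau)\ge\sqrt d/(1500k)$.*

*Proof.* Put $q=\lfloor d/4\rfloor$ and $t=\lfloor1/(4\tau q)\rfloor$. Both are positive, and
$$q\ge\frac d8,\qquad\frac1{8\tau}\le tq\le\frac1{4\tau},\qquad tq^2\le\frac k2.$$
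Take an orthonormal basis $e_{bi},f_{bi}$ of $\mathbb R^{2tq}$, with $1\le b\le t$ and $1\le i\le q$. Give each vector $(e_{bi}+f_{bj})/\sqrt2$ the weight $W_{ij}$ of Lemma 3. Give the basis vectors equal weights, chosen so that the total weight is $k$. Write $w_x$ for the weight of a vector $x$ in this family, and let $T=\sum_xw_xxx^T$. The basis vectors carry at least half of the weight, so
$$\operatorname{tr}T=k,\qquad T\succeq\frac k{4tq}I\succeq k\tau I.$$

Consider any $k$-tuple from the family, with multiplicities $\nu_x$, and let $E=\sum_x\nu_xxx^T-T$. Then $\operatorname{tr}E=0$. For each $b$, the block of $E$ with rows $e_{bi}$ and columns $f_{bj}$ equals $(N_b-W)/2$, where $N_b$ is an integer matrix.

Choose orthogonal matrices $U_b$ with $\langle U_b,N_b-W\rangle=\|N_b-W\|_*$. Pairing $E$ with the orthogonal matrix $\bigoplus_b\begin{pmatrix}0&U_b\\U_b^T&0\end{pmatrix}$ shows that
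$$\|E\|_*\ge\sum_b\|N_b-W\|_*\ge tq^{3/2}/16.$$

Define $\gamma$ by $1+\gamma=\|T^{-1/2}(T+E)T^{-1/2}\|$. Then $E\preceq\gamma T$, and taking traces shows $\gamma\ge0$. If $\Pi$ projects onto the positive eigenspace of $E$, then
$$\tfrac12\|E\|_*=\operatorname{tr}(\Pi E)\le\gamma\operatorname{tr}(\Pi T)\le\gamma k.$$
So every tuple has $\gamma\ge\eta$, where $\eta=tq^{3/2}/(32k)\le1$.

Now replace each $x$ by $\tilde x=\sqrt{k\tau/(1+\eta)}\,T^{-1/2}x$. These vectors have norm at most 1, and every $k$-tuple of them has squared spectral norm at least $k\tau$. On the other hand,
$$\sum_x\frac{w_x}k\,\tilde x\tilde x^T=\frac\tau{1+\eta}I.$$
Padding gives $h_k^*(\tau)\le\tau/(1+\eta)$. The loss is at least $\tau\eta/2\ge\sqrt q/(512k)\ge\sqrt d/(1500k)$. □

### 4.3 Matching the bounds.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $1/k\le\tau\le1$, with $d=\min\{k\tau,1/\tau\}$,*
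$$c\,\frac{(1-\tau)\sqrt d}k\ \le\ \tau-h_k^*(\tau)\ \le\ \tau-h_k(\tau)\ \le\ C\,\frac{(1-\tau)\sqrt d}k.$$

*Proof.* Note that $d\ge1$. The first inequality follows from Proposition 1 if $d<4$, and from Proposition 3 otherwise. For the last, let all $k$-subsets of $A$ have CRO at least $\tau$. We may assume $\rho=\rho(A)<\tau$.

*Case 1: $\tau\le15/16$.* The factor $1-\tau$ can be absorbed in $C$. Apply Proposition 2 with $z_i=k/n$ and $\mu=k\rho$. It gives $\sqrt{k\tau}\le\sqrt{k\rho}+4$ and $k\tau\le k\rho+C_0/\sqrt\rho$. Therefore
$$k(\tau-\rho)\le\min\big\{8\sqrt{k\tau},\ C_0/\sqrt\rho\big\}.$$
If $k\tau\le256$, the first term is at most $128\sqrt d$. Otherwise the first bound implies $\rho\ge\tau/2$, and the minimum is again $O(\sqrt d)$.

*Case 2: $\tau>15/16$.* Let $S$ be a uniformly random $k$-subset and $M=A_SA_S^T$. The mean of $G_{ij}^2$ over $i\ne j$ is at most $\operatorname{tr}\Sigma^2\le\rho$. Hence $k^2\tau^2\le\mathbb E\|M\|_F^2\le k+k(k-1)\rho$, which gives
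$$1-\rho\le4(1-\tau)\le1/4.$$

Let $u$ be a top unit eigenvector of $\Sigma$. Put $s=u^TMu$, $y=Mu-su$, and
$$R=\|Mu-k\rho u\|^2=(s-k\rho)^2+\|y\|^2.$$
If $s\ge5k/8$, the compression of $M$ to $u^\perp$ has norm at most $k-s\le s-k/4$. Then
$$\|M\|\le s+\max_\theta\big(2\theta\|y\|-k\theta^2/4\big)\le s+4R/k.$$
If $s<5k/8$, then $R\ge k^2/64$ while $\|M\|\le k$. In both cases $\|M\|\le s+64R/k$.

The vectors $\langle a_i,u\rangle a_i-\rho u$ have mean zero and mean squared norm $\rho(1-\rho)$. The vector $Mu-k\rho u$ is a sum of $k$ of them drawn without replacement, so $\mathbb ER\le k(1-\rho)$. Since $\mathbb Es=k\rho$, we conclude that $k(\tau-\rho)\le64(1-\rho)\le256(1-\tau)$. □

### 4.4 Setting the subset size.

Rank $r$ is always witnessed by $r$ columns. Theorem 3 gives the corresponding number for the stable rank.

**Corollary 1.** *There are absolute constants $c',C'>0$ with the following property. Let $r\ge4$, $0<\varepsilon\le1/4$ and $k_0=\min\{r/\varepsilon^2,\ r^{3/2}/\varepsilon\}$. If $k\ge C'k_0$, every matrix with at least $k$ unit columns and stable rank at least $r$ has a $k$-subset of stable rank at least $(1-\varepsilon)r$. If $k\le c'k_0$, this fails even for $k$-tuples.*

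*Proof.* Let $\tau\in[1/r,2/r]$ and $k\ge1/\tau$. By Theorem 3, the relative losses $1-h_k(\tau)/\tau$ and $1-h_k^*(\tau)/\tau$ both have order $\min\{\sqrt{r/k},\ r^{3/2}/k\}$.

For the first claim take $1/\tau=(1-\varepsilon)r$. The relative loss is below $\varepsilon$, so $h_k(\tau)>1/r$.

For the second take $1/\tau=(1-2\varepsilon)r$. If $k<1/\tau$, the claim holds because $k$ columns have stable rank at most $k$. Otherwise the relative loss exceeds $2\varepsilon$, so $h_k^*(\tau)<1/r$. □

## 5 EXACT VALUES

Exact answers depend on the signs of the correlations. Call a triple of vectors, or of the lines they span, *frustrated* if the product of its three inner products is negative.

Suppose no two vectors in a family are orthogonal. Then the frustrated triples determine all signs, up to negating vectors. Indeed, once every inner product with the first vector is made positive, the pair $i,j$ is negative exactly when $\{1,i,j\}$ is frustrated.

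### 5.1 Testing pairs.

All pairs have CRO at least $\tau$ exactly when all $|G_{ij}|\ge\alpha$, where $\alpha=2\tau-1$. We use the following classification.

**Theorem 4.** *(Frankl–Füredi) [9] Let $\mathcal F$ be a family of triples of a finite set, such that any four points contain zero or two members of $\mathcal F$. Then the points can be mapped to lines so that $\mathcal F$ consists of the triples with frustrated image. The lines can be taken to be either (i) diagonals of the icosahedron, or (ii) lines in a plane, no two of them orthogonal.*

In [9], case (i) appears as the blow-up of a six-point system. Case (ii) appears as the triangles containing the center of a circle, and doubling the angles of the lines gives that description.

**Theorem 5.** *Let $\alpha=2\tau-1$. Then*
$$h_2(\tau)=\begin{cases}\alpha&\text{if }1/\sqrt5<\alpha\le1,\\[2pt] \sqrt5\,\alpha/3&\text{if }1/3<\alpha\le1/\sqrt5.\end{cases}$$
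*If $\alpha\le1/3$, then $h_2(\tau)\ge\alpha^2/(1-2\alpha^2)$. Equality holds at $\alpha=1/3$ and $\alpha=1/5$, so $h_2(2/3)=1/7$ and $h_2(3/5)=1/23$.*

*Proof.* **Upper bounds.** Proposition 1 gives $h_2\le\alpha$. For $m=3,7,23$ there are $m(m+1)/2$ unit vectors in $\mathbb R^m$ with pairwise inner products $\pm1/\sqrt{m+2}$, and their outer products average to $I/m$ [14]. If $\alpha\le1/\sqrt{m+2}$, scale them to squared norm $\alpha\sqrt{m+2}$ and pad. This yields $h_2\le\alpha\sqrt{m+2}/m$, which covers the remaining cases.

For the lower bounds, assume all $|G_{ij}|\ge\alpha>0$ and write $\rho=\rho(A)$.

**Step 1: test functions.** Assign to column $i$ the $i$-th of $n$ equal subintervals of $[0,1]$. Then $G$ becomes a step kernel, which defines a positive semidefinite operator of norm $\rho$ on $L^2[0,1]$. For complex functions $f,g$ with $\|f\|_{L^2}=1$, put
$$Q(x,y)=\operatorname{Re}\big(f(x)\overline{f(y)}-g(x)\overline{g(y)}\big).$$
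We have $\rho\ge\langle f,Gf\rangle-\langle g,Gg\rangle=\iint GQ$. Consequently,
$$GQ\ge0\text{ almost everywhere}\quad\Longrightarrow\quad\rho\ge\alpha\iint|Q|.\tag{1}$$

Call a set of columns a *class* if their rows of $G$ have identical signs. Suppose a class has measure at least $p\in(0,1)$, and let $I$ be a part of it of measure $p$. After negating some columns, $G>0$ on $I\times[0,1]$. Applying (1) to $f,g=\big(\mathbf 1_I/\sqrt p\pm\mathbf 1_{I^c}/\sqrt{1-p}\big)/\sqrt2$ gives
$$\rho\ge2\alpha\sqrt{p(1-p)}.\tag{2}$$

**Step 2: four columns.** Let $\alpha>1/3$. Among four columns, each pair lies in two triples, so the number of frustrated triples is even. If all four were frustrated, we could negate columns to make all six inner products negative. The sum of the columns would then have squared norm at most $4-12\alpha<0$. Hence the number is zero or two.

**Step 3: $\rho\ge\sqrt5\,\alpha/3$ when $\alpha>1/3$.** By Step 2, Theorem 4 applies. In case (i), after negating columns there are at most six classes, and (2) with $p=1/6$ proves the claim.

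In case (ii), perturb the lines so that their angles are distinct modulo $\pi/2$. After negating columns, $G_{ij}$ has the sign of $\cos(\phi_i-\phi_j)$, where $\phi_i=\psi_i+b_i\pi/2$ with $\psi_i\in[0,\pi/2)$ and $b_i\in\{0,1\}$. This sign depends only on $b_i$, $b_j$ and the order of $\psi_i,\psi_j$.

Sort the columns by $\psi_i$, and set $\phi(x)=\frac\pi2(x+b_i)$ on the $i$-th interval. Then $G(x,y)$ has the sign of $\cos(\phi(x)-\phi(y))$ almost everywhere, and
$$\int_0^1e^{2\mathrm il\phi(x)}\,dx=0\qquad\text{for every even }l\ne0.\tag{3}$$
Take $f=e^{\mathrm i\phi}$ and $g=\frac{\sqrt5}3e^{3\mathrm i\phi}$. Then $Q(x,y)=\kappa(\phi(x)-\phi(y))$, where
$$\kappa(\theta)=\cos\theta-\tfrac59\cos3\theta=\tfrac49\cos\theta\,(1+5\sin^2\theta).$$
This has the sign of $\cos\theta$, so (1) applies. The function $|\kappa|$ has the absolutely convergent expansion $\sum_{l\in\mathbb Z}c_le^{2\mathrm il\theta}$, with
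$$c_l=\frac2\pi\int_0^{\pi/2}\kappa(\theta)\cos(2l\theta)\,d\theta=\frac2\pi(-1)^{l+1}\Big(\frac1{4l^2-1}+\frac5{3(4l^2-9)}\Big).$$
Thus $c_{\pm1}=0$, and $c_l>0$ for all other odd $l$. Together with (3), this gives
$$\iint|Q|=\sum_lc_l\Big|\int_0^1e^{2\mathrm il\phi}\Big|^2\ge c_0=\frac{64}{27\pi}>0.75>\frac{\sqrt5}3.$$

**Step 4: $\rho\ge\alpha$ when $\alpha>1/\sqrt5$.** Make all inner products with column 1 positive, and let $F$ be the graph of negative pairs. A triangle in $F$, together with column 1, would give four frustrated triples. So would two disjoint edges with no edge between them. By Step 2 neither occurs.

Suppose $F$ has an induced path on four vertices. Negate its two endpoints. On the path together with column 1, the negative pairs now form a 5-cycle. Number these columns along the cycle. Since $G\succeq0$,
$$0\le\sum_{j,l=1}^5G_{jl}\cos\frac{2\pi(j-l)}5\le5-10\alpha\Big(\cos\frac{2\pi}5-\cos\frac{4\pi}5\Big)=5-5\sqrt5\,\alpha<0.$$
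So there is no such path.

It follows that $F$ has at most one component with an edge. That component is bipartite, since a shortest odd cycle would be a triangle or contain a forbidden path. It is complete bipartite, since nonadjacent vertices on opposite sides would be at distance at least 3. Now negate the isolated vertices. This leaves at most three classes, with negative inner products between different classes.

If a class has measure at least $1/2$, use (2) with $p=1/2$. Otherwise the measures $p_1,p_2,p_3$ satisfy the triangle inequality, so there are unit complex numbers $\omega_j$ with $\sum_jp_j\omega_j=0$. Take $f=\omega_j$ on class $j$, and $g=1$. Then $Q$ vanishes within classes and is nonpositive between them. Moreover, $\iint|Q|=1-|\sum_jp_j\omega_j|^2=1$. By (1), $\rho\ge\alpha$.

**Step 5: $\alpha\le1/3$.** The claimed bound is at most $1/7$, so assume $\rho\le1/7$. Let $i,j$ be independent uniform indices, and put $p=\mathbb EG_{ij}^2=\operatorname{tr}\Sigma^2\le\rho$. Let $Y=\mathbb E\,a_i^{\otimes4}$, and let $U$ be the symmetrization of the 4-tensor $\Sigma\otimes\Sigma$. Then $\|Y\|_F^2=\mathbb EG_{ij}^4$, and
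$$\langle Y,U\rangle=\mathbb E(a_i^T\Sigma a_i)^2\ge p^2,\qquad\|U\|_F^2=\frac{p^2+2\operatorname{tr}\Sigma^4}3\le\frac{p(p+2\rho^2)}3.$$
By Cauchy–Schwarz, $\mathbb EG_{ij}^4\ge3p^3/(p+2\rho^2)$. Averaging the inequality $(G_{ij}^2-\alpha^2)(1-G_{ij}^2)\ge0$ now gives
$$\alpha^2\le(1+\alpha^2)p-\frac{3p^3}{p+2\rho^2}.$$
On $[0,\rho]$ the fraction has derivative in $p$ at most $6p<1$, so we may replace $p$ by $\rho$. The result is $\alpha^2(1-\rho)\le\rho(1-\rho)/(1+2\rho)$, that is, $\rho\ge\alpha^2/(1-2\alpha^2)$. □

### 5.2 High thresholds.

CRO is an average, so a good group may contain a variable that its factor does not explain. Testing tuples at a high threshold rules this out.

**Theorem 6.** *Let $\tau>(k+1)/(2k)$, and let every $k$-tuple of columns of $A$ have CRO at least $\tau$. Then there is a unit vector $u$ with*
$$\langle u,a_i\rangle^2\ge\frac{k\tau-1}{k-1}\quad\text{for all }i.$$
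*In particular, $h_k^*(\tau)=(k\tau-1)/(k-1)$.*

*Proof.* By assumption, no $k$-tuple has squared spectral norm at most $(k+1)/2$. This excludes orthogonal pairs, which could be used $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ times. We claim that it also excludes frustrated triples.

After negating columns, a frustrated triple has Gram matrix $H=I-N$, where $N$ has zero diagonal and positive entries elsewhere. Let $t\in(0,1]$ be the largest eigenvalue of $N$. Then $H'=I-N/t$ is singular and positive semidefinite. It is therefore the Gram matrix of three unit vectors $x_1,x_2,x_3$ in the plane, with negative pairwise inner products. Regard them as complex numbers and put $z_j=x_j^2$.

Take multiplicities $\nu_j$ with sum $k$, and let $D=\operatorname{diag}(\sqrt{\nu_j})$. Since $H=tH'+(1-t)I$ and $\|D^2\|\le\|DH'D\|$,
$$\|DHD\|\le\|DH'D\|=\frac12\Big(k+\Big|\sum_j\nu_jz_j\Big|\Big).$$
It remains to make the last modulus at most 1. This is a small instance of the subset-sum problem studied in [2], and we solve it directly.

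The origin lies in the convex hull of the $z_j$. Otherwise all $x_j$ would lie at less than $45^\circ$ from one line, and two of them would have positive inner product. So $\sum_jw_jz_j=0$ for some $w_j\ge0$ with sum $k$. The fractional parts $f_j$ of the $w_j$ sum to 0, 1 or 2.

- If the sum is 0, take $\nu=w$.
- If it is 1, round up a single index $j$, chosen with probability $f_j$, and round the others down.
- If it is 2, round down a single index $j$, chosen with probability $1-f_j$, and round the others up.

In the last two cases $\sum_l\nu_lz_l=\pm(z_j-\mathbb Ez_j)$, whose mean squared modulus is at most 1. This proves the claim.

We may therefore negate columns so that $G$ has positive entries. Let $x\ne0$ be the point of least norm in the convex hull of the columns, and let $\beta=\|x\|^2$. Then $\langle a_i,x\rangle\ge\beta$ for all $i$, and $x$ is a convex combination of columns for which equality holds.

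Among these columns, choose a $k$-tuple $b_1,\dots,b_k$ whose sum $s$ has least norm. Replacing $b_l$ by any such column $a$ cannot shorten $s$, so $\langle b_l,s-b_l\rangle\le\langle a,s-b_l\rangle$. Averaging over $a$ with the coefficients of $x$,
$$\langle b_l,s-b_l\rangle\le\langle x,s-b_l\rangle=(k-1)\beta.$$
The Gram matrix of the tuple is entrywise positive and has row sums at most $1+(k-1)\beta$. Hence $k\tau\le1+(k-1)\beta$, and $u=x/\|x\|$ has the required property. Proposition 1 gives the matching upper bound on $h_k^*$. □

The existence of $u$ can fail at $\tau=(k+1)/(2k)$. If $k$ is not a multiple of 3, three planar lines at $60^\circ$ pass every test at that threshold. However, no factor explains more than a quarter of each of them.

## 6 CONCLUSIONS AND FUTURE WORK

We have determined, up to absolute constants, what the small subsets of a group of variables guarantee about its CRO. The sparsification rate $\sqrt{\tau/k}$ is optimal while $k\le1/\tau^2$ and $\tau$ is bounded away from 1. Beyond that point the loss falls as $(1-\tau)/(k\sqrt\tau)$. We have also found the exact guarantee for pairs with $\tau\ge2/3$, and for tuples of any size at high thresholds.

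Two questions on exact values remain open. We do not know $h_2(\tau)$ for $1/2<\tau<2/3$, except at $\tau=3/5$. For $k\ge3$, we do not know whether the value of $h_k^*$ in Theorem 6 is also that of $h_k$.
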